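# A Short Proof of Completeness for the Axioms of Marginal Independence

Claude

*Autonomous unpublished manuscript*

Geiger, Paz, and Pearl proved that four axioms (trivial independence, symmetry, decomposition, and mixing) are *complete* for unconditional independence between disjoint subsets of a finite set of variables. We give a shorter proof, which needs no reduction to minimal statements and no case analysis. It rests on one instance of the mixing axiom. This instance shows that, inside any set of variables, the subsets derivably independent of their complements form a Boolean algebra, and that a parity constraint on an atom of this algebra violates no derivable statement. The same observation yields a membership algorithm with the original time bound, and a formula for a strictly positive distribution on bi-valued variables that satisfies exactly the derivable statements.

## 1. Introduction

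Suppose that certain groups of random variables are known to be independent, and that nothing else is known about their joint distribution. Some further independencies are then forced, and one would like to obtain all of them from a few rules.

To make this precise, fix a finite nonempty set $\mathbf U$ of variables, and write $XY$ for the union of $X,Y\subseteq\mathbf U$. A *statement* is a pair $(X,Y)$ of disjoint, possibly empty, subsets of $\mathbf U$. A distribution $P$ *satisfies* it if

$$P(XY)=P(X)\cdot P(Y)$$

for all values of the variables, where $P(X)$ denotes the marginal on $X$. Otherwise $P$ *violates* it. Geiger, Paz, and Pearl (1991) introduced the following axioms.

| | | |
|---|---|---|
| Trivial independence | $(X,\varnothing)$ | (1.a) |
| Symmetry | $(X,Y)\to(Y,X)$ | (1.b) |
| Decomposition | $(X,YZ)\to(X,Y)$ | (1.c) |
| Mixing | $(X,Y)\ \&\ (XY,Z)\to(X,YZ)$ | (1.d) |

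The axioms are *sound*, that is, valid in every distribution. This is immediate for the first three, and the premises of the fourth make $X$, $Y$, and $Z$ mutually independent. The main result of Geiger *et al.* (1991, Theorem 3) is that they are also *complete*: a statement that cannot be derived from a set $\Sigma$ is violated by some distribution that satisfies everything derivable from $\Sigma$.

Section 2 contains our entire proof of this theorem and relies on no earlier result. As in the original theorem, bi-valued variables suffice. The remaining sections are applications of the method. Section 3 treats the problem of deciding derivability, and Section 4 constructs one distribution that violates all underivable statements at once.

The original proof shrinks an underivable statement to a minimal one and imposes a parity constraint on its variables. The theorem was carried over to databases by Kontinen *et al.* (2013), and the argument by minimal statements recurs in (Galliani and Väänänen, 2013, 2019; Paolini, 2014). It is the shortest earlier argument known to us. We keep its parity distribution and replace the rest. The use of a Boolean algebra and its atoms is borrowed from the *dependency basis* for multivalued dependencies (Beeri *et al.*, 1977). A second line of work describes marginal independence through connected sets (Matúš, 1994; see also Studený, 2020). In that language our atoms are connected components. Ponce Carrión and Sullivant (2024, Propositions 2.14 and 3.11) obtain these components by refining partitions, in a calculus of statements with arbitrarily many blocks. For a given distribution, the corresponding finest partition is studied in (Marrelec and Giron, 2023). Thus the components themselves are known. Our contribution is the short passage from axioms (1) to them, and from there to completeness.

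## 2. Axiomatic Characterization

Fix a set $\Sigma$ of statements, and let $\mathbf{cl}(\Sigma)$ be its closure under axioms (1). By (1.b) and (1.c), a statement of $\mathbf{cl}(\Sigma)$ stays in $\mathbf{cl}(\Sigma)$ when variables are deleted from either side.

DEFINITION. A *factor* of a set $T\subseteq\mathbf U$ is a subset $S\subseteq T$ such that $(S,T-S)\in\mathbf{cl}(\Sigma)$.

DEFINITION. A statement $(V,W)$ *splits* a set $S$ if $S$ is contained in $VW$ but in neither $V$ nor $W$.

PROPOSITION 1. *Let $T\subseteq\mathbf U$.*

(a) *If $S$ is a factor of $T$, $(V,W)\in\mathbf{cl}(\Sigma)$, and $S\subseteq VW$, then $S\cap V$ is a factor of $T$.*

(b) *The factors of $T$ include $T$ and are closed under complement in $T$, intersection, and union.*

*Proof.* (a) Deleting variables from $(V,W)$ gives $(S\cap V,S\cap W)$, whose two sides make up $S$. Mixing this with $(S,T-S)$ gives $(S\cap V,\,T-(S\cap V))$.

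(b) The set $T$ is a factor by (1.a), and complements of factors are factors by (1.b). For the intersection of factors $S$ and $V$, apply (a) with $W=T-V$. Unions follow by De Morgan's law. ∎

PROPOSITION 2 (Parity; after Geiger *et al.*, 1991). *For every nonempty $S\subseteq\mathbf U$ there is a distribution $P_S$ on bi-valued variables that violates exactly the statements that split $S$.*

*Proof.* Let the variables take the values $\pm1$. Put $\chi_S=\prod_{u\in S}u$ and $P_S=2^{-|\mathbf U|}(1+\chi_S)\ge 0$. Summing over a variable cancels a term that contains it and doubles a term that does not. Hence

$$P_S(V)=2^{-|V|}\bigl(1+[S\subseteq V]\,\chi_S\bigr),$$

where a bracket is $1$ if its condition holds and $0$ otherwise. Taking $V=\varnothing$ shows that the total mass is $1$. Disjoint sets $V$ and $W$ cannot both contain $S$, so

$$P_S(VW)-P_S(V)P_S(W)=2^{-|VW|}\bigl([S\subseteq VW]-[S\subseteq V]-[S\subseteq W]\bigr)\chi_S .$$

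This is nonzero exactly when $(V,W)$ splits $S$. ∎

THEOREM 3 (Completeness; Geiger *et al.*, 1991). *For every statement $(X,Y)\notin\mathbf{cl}(\Sigma)$, some distribution on bi-valued variables satisfies all of $\mathbf{cl}(\Sigma)$ and violates $(X,Y)$.*

*Proof.* Consider the factors of $T=XY$. By hypothesis, $X$ is not one of them. By Proposition 1(b), each $x\in X$ lies in a smallest factor $S_x$, the intersection of all factors containing $x$. The union of the $S_x$ is a factor containing $X$, so it is larger than $X$. Hence some $S=S_x$ meets $Y$, and $(X,Y)$ splits $S$.

No $(V,W)\in\mathbf{cl}(\Sigma)$ splits $S$. Indeed, suppose that $S\subseteq VW$ and, by symmetry, that $x\in V$. By Proposition 1(a), $S\cap V$ is a factor containing $x$, so $S\subseteq V$.

By Proposition 2, $P_S$ is the required distribution. ∎

*Remark.* The saving comes from the choice of the set that carries the parity constraint. The earlier argument chooses it through a minimal underivable statement. One must first justify the reduction to that statement. One must then show that no derivable statement splits its set of variables. This is done by cutting the set into four parts and reassembling the minimal statement from them, in a derivation that alternates mixing and symmetry with appeals to minimality. Here the given statement is never changed, and both steps disappear: a smallest factor cannot be split, because its pieces would be factors too. The earlier case distinctions for the parity distribution are replaced by the single identity in Proposition 2.

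## 3. The Membership Algorithm

We now decide whether $\sigma=(X,Y)$ lies in $\mathbf{cl}(\Sigma)$ without generating the closure. Assume that $X$, $Y$, and $\Sigma$ are nonempty, since otherwise the answer is immediate. Let $k=|XY|$, and let $n$ be the number of variables that occur in $\Sigma\cup\{\sigma\}$. The following is a variant of the recursive procedure of Geiger *et al.* (1991, Section 3), and it has the same time bound.

**Algorithm Refine.**

1. Start with the partition of $XY$ into a single block.
2. While some $(V,W)\in\Sigma$ splits a block $S$, replace $S$ by $S\cap V$ and $S\cap W$.
3. Answer True if $\sigma$ splits none of the final blocks, and False otherwise.

THEOREM 4. *Refine answers True iff $\sigma\in\mathbf{cl}(\Sigma)$. It can be run in time $O(|\Sigma|\cdot k^2+|\Sigma|\cdot n)$.*

*Proof.* By Proposition 1 and symmetry, every block ever produced is a factor of $XY$. If $\sigma$ splits no final block, then $X$ is a union of blocks and hence a factor, which means that $\sigma\in\mathbf{cl}(\Sigma)$. If $\sigma$ splits a final block $S$, then $P_S$ violates $\sigma$. It satisfies $\Sigma$, because no member of $\Sigma$ splits $S$. By soundness, $\sigma\notin\mathbf{cl}(\Sigma)$.

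For the time bound, first record on which side of each statement of $\Sigma$, if either, each variable of $XY$ occurs. This takes $O(|\Sigma|\cdot n)$ steps. There are at most $k-1$ splittings, so at most $2k-1$ blocks ever appear. Each block needs to be tested at most once against each statement, and a test takes $O(k)$ steps. ∎

## 4. Extensions

Geiger *et al.* (1991, Theorem 12) combine their counterexamples into one distribution that satisfies exactly $\mathbf{cl}(\Sigma)$, called an *Armstrong model*. Their product construction enlarges the domains of the variables, and they leave the bi-valued case open. The existence of strictly positive bi-valued models is proved, in the language of partitions, by Ponce Carrión and Sullivant (2024, Proposition 3.24). We show that such a model can be written down by counting factors. We use the familiar expansion of a distribution in the products $\chi_S$ (cf. Bahadur, 1961), with $\chi_\varnothing=1$.

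Let $N(T)$ be the number of factors of $T$. Thus $N(\varnothing)=1$ and $N(T)\le 2^{|T|}$.

LEMMA 5. *For disjoint $A,B\subseteq\mathbf U$ we have $N(AB)\le N(A)N(B)$, with equality iff $(A,B)\in\mathbf{cl}(\Sigma)$.*

*Proof.* If $S$ is a factor of $AB$, deleting variables shows that $S\cap A$ is a factor of $A$ and $S\cap B$ is a factor of $B$. The map $S\mapsto\langle S\cap A,S\cap B\rangle$ is injective, which gives the inequality. If equality holds, then $\langle A,\varnothing\rangle$ has a preimage. This preimage must be $A$, so $(A,B)\in\mathbf{cl}(\Sigma)$.

Conversely, let $(A,B)\in\mathbf{cl}(\Sigma)$, and let $A'$ and $B'$ be factors of $A$ and $B$, respectively. Proposition 1(a), with $T=AB$, $S=A$, and $(V,W)=(A',A-A')$, shows that $A'$ is a factor of $AB$. Likewise $B'$ is one, and hence so is $A'B'$. The map is therefore onto. ∎

THEOREM 6 (Bi-valued Armstrong model). *Let the variables take the values $\pm1$, and put $\varepsilon=1/(4|\mathbf U|)$. Then*

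$$P=2^{-|\mathbf U|}\sum_{S\subseteq\mathbf U}\varepsilon^{|S|}N(S)\,\chi_S$$

*is a strictly positive distribution, and it satisfies a statement iff that statement lies in $\mathbf{cl}(\Sigma)$.*

*Proof.* The term of the sum with $S=\varnothing$ equals $1$. The absolute values of the other terms add up to at most $(1+2\varepsilon)^{|\mathbf U|}-1\le e^{1/2}-1<1$. Hence $P>0$. Summing over variables as in Proposition 2 gives

$$P(V)=2^{-|V|}\sum_{S\subseteq V}\varepsilon^{|S|}N(S)\,\chi_S .$$

In particular, the total mass is $1$. For disjoint $V$ and $W$ it follows that

$$P(V)P(W)-P(VW)=2^{-|VW|}\sum_{A\subseteq V,\ B\subseteq W}\varepsilon^{|AB|}\bigl(N(A)N(B)-N(AB)\bigr)\chi_{AB}.$$

If $(V,W)\in\mathbf{cl}(\Sigma)$, then every $(A,B)$ in this sum lies in $\mathbf{cl}(\Sigma)$, and every term vanishes by Lemma 5. If $(V,W)\notin\mathbf{cl}(\Sigma)$, set all variables to $1$. By Lemma 5, every term is then nonnegative and the term with $A=V$, $B=W$ is positive. So $P$ violates $(V,W)$. ∎
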